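# The Minimax Detection Limit for Hyperspectral Anomalies over an Unknown Low Tubal Rank Background

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods for hyperspectral anomaly detection split an image into a low tubal rank background, a few anomalous pixels, and noise. We determine, up to absolute constants, how faint the anomalies can be before every detector fails. Consider an $n\times n$ image with $K$ bands, Gaussian noise of variance $\sigma^2$, and a $\mu$-incoherent background of tubal rank $r$ with arbitrary singular values. For at least logarithmic rank and sufficiently sparse anomalies, the energy per anomalous pixel needed for exact detection with probability $1-1/n$ is of order
$$\sigma^2\Big(t+\frac{\Lambda}{\log^2(e+\Lambda/t)}\Big),\qquad t=\sqrt{K\log n}+\log n,\qquad \Lambda=\frac{K\mu^2r^2}{n}.$$
The first term is the limit for a known background. The second is the price of learning the background. For $K\ge\log n$, it takes over when $\mu r$ exceeds the order $\sqrt n\,(\log n/K)^{1/4}$. Past this point, additional bands lower the required energy per band only logarithmically. The limit is attained in polynomial time by applying a matrix sine to the data after adding imaginary noise. The lower bound rests on two random backgrounds that differ at one pixel and are almost indistinguishable elsewhere.

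**Key words.** hyperspectral anomaly detection, tubal rank, robust principal component analysis, minimax separation, moment matching

**MSC codes.** 15A69, 62C20, 62H35

## 1. Introduction

A hyperspectral image records a spectrum at each pixel. Hyperspectral anomaly detection (HAD) looks for the few pixels that do not fit the rest of the scene, when neither their spectra nor the background is given. A basic question is how weak such a pixel can be and still be found.

Statistical detectors such as RX [19] describe the background by a distribution. Decomposition methods describe it as a low rank matrix, following robust principal component analysis (RPCA) [6]. Tensor representation methods write it as the t-product of a dictionary and a coefficient tensor of low tubal rank [23]. The GNBRL model of Yu and Bai [24] learns the dictionary together with the anomalies and uses concave penalties to reduce bias; see [25] for a later factorized model. The error bound in [24, Theorem 3.10] suggests that a lower background rank makes recovery easier. However, it concerns noiseless data and is a multiple of the size of the true anomaly tensor, so it does not show that any pixel is classified correctly.

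Without noise, exact separation is known for matrices [6, 10] and tensors [15]. With noise, Agarwal, Negahban, and Wainwright [1] obtained optimal Frobenius rates over a class with bounded entries. The closest results on individual pixels concern a single band.

- Netrapalli et al. [17, Theorem 2] bound the entrywise error of the sparse part when the smallest nonzero singular value is at least $100n$ times the largest noise entry. For Gaussian noise, their bound is of order $\sigma\mu\sqrt{r\log n}$ in our notation. They ask for improvements under random noise.
- Chen, Fan, Ma, and Yan [8] give entrywise bounds that are nearly optimal for bounded rank and condition number. They assume singular values well above the noise and outliers with random positions and signs.
- Farias, Li, and Peng [9] approach the oracle detection cost in a Poisson model, with factors polynomial in the rank and the condition number.

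If the background is known, detection reduces to classical chi-square testing [3, 12].

These results leave out the components of the background that lie below the noise level. Such a component is too weak to be estimated and subtracted. It can nevertheless contribute to the same pixel in every band, and these contributions accumulate faster than the fluctuations of the noise. We find the exact order of this effect. Our contributions are as follows.

1. We determine the minimax detection limit up to absolute constants, logarithms included (Theorem 3.2). Nothing is assumed about the singular values of the background, the shapes of the anomalous spectra, or randomness of the anomalous positions. To our knowledge, the limit was not known for any growing number of bands.
2. We prove the lower bound for all detectors. It therefore applies to every choice of penalty, dictionary, or network.
3. We give a polynomial time algorithm that attains the limit. Beyond the transition, it finds anomalies that are invisible in the residual of singular value thresholding above the noise level.

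Several ideas come from earlier work. Pairing unbiased estimation of an approximant with a moment matching lower bound goes back to [14, 5]. It has been used for spectral quantities in, for example, [13, 2]. Imaginary noise is Stefanski's device [20], and Gaussian sample splitting appears in [16]. Decreasing thresholds and the bounding of walks on the anomalous support follow [17]. Alignment of the row and column spaces at a pixel drives our lower bound; Chen [7] identified it as a computational obstacle in noiseless RPCA.

Section 2 collects preliminaries. Section 3 states the main theorem and proves the lower bound. Section 4 presents and analyzes the algorithm, and section 5 concludes.

## 2. Preliminary knowledge on tensors and noise

Tensors are denoted by calligraphic letters. For a matrix $M$, $\|M\|$ is the spectral norm and $\|M\|_\infty$ is the largest modulus of an entry. For a vector, $|x|$ is the Euclidean norm. We write $\|Z\|_{L_q}=(\mathbb E|Z|^q)^{1/q}$ and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

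For $\mathcal X\in\mathbb R^{n\times n\times K}$, let $\bar X^{(k)}$ be the frontal slices of its *unitary* discrete Fourier transform along the third mode. The first $K'=\lfloor K/2\rfloor+1$ slices determine the others by conjugation. Among them, the first is real, as is the last when $K$ is even, and the rest are arbitrary complex matrices. By Parseval's identity,
$$\|\mathcal X(i,j,:)\|_F^2=\sum_{k\le K}|\bar X^{(k)}_{ij}|^2\le2\sum_{k\le K'}|\bar X^{(k)}_{ij}|^2.\tag{2.1}$$

**Definition 2.1** (tubal rank and incoherence; cf. [11, 6]). The tubal rank of a tensor is the largest rank of its Fourier slices. A matrix is *$\nu$-incoherent* if the orthogonal projections onto its column and row spaces have all diagonal entries at most $\nu$.

**Definition 2.2** (sparsity; cf. [10, 4]). A set of pixels is *$d$-sparse* if it has at most $d$ elements in each row and each column.

A random matrix is *standard* if its entries are independent and either all real $N(0,1)$ or all complex with independent $N(0,1/2)$ parts. The first $K'$ Fourier slices of a tensor with independent $N(0,1)$ entries are independent and standard. If $G$ is standard with at most $n$ rows and columns, then $\mathbb E\|G\|\le3\sqrt n$. Gaussian concentration [18, 22] gives, for $a\ge0$ and $q\ge1$,
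$$\mathbb P(\|G\|>5\sqrt n)\le e^{-2n},\qquad \mathbb Ee^{a\|G\|}\le e^{3a\sqrt n+a^2/2},\qquad \big\|\|G\|\big\|_{L_q}\le C\sqrt{n+q}.\tag{2.2}$$
For a smooth real function $f$ of a standard Gaussian vector and $q\ge2$, the Maurey–Pisier inequality [18] states that
$$\|f-\mathbb Ef\|_{L_q}\le C\sqrt q\,\big\||\nabla f|\big\|_{L_q}.\tag{2.3}$$

**Lemma 2.3** (splitting). *Let $G$ be standard and $\sum_a s_a^{-2}\le s^{-2}$. From $M+sG$, without knowing $M$, one can generate matrices $M+s_aG_a$ with the $G_a$ independent and distributed as $G$.*

*Proof.* By the Cauchy–Schwarz inequality, $\operatorname{diag}(s_a^2)-s^2\mathbf 1\mathbf 1^T$ is positive semidefinite. Replicate each entry and add an independent Gaussian vector, real or complex as appropriate, with this covariance. ∎

**Lemma 2.4** (imaginary noise). *Let $g,g'$ be independent real standard Gaussian vectors. If $F$ is entire with at most exponential growth, then $\mathbb EF(g+\mathrm ig')=F(0)$. If $Q$ is a polynomial and $\omega$ is real, then*
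$$\mathbb E\big[Q(g'-\mathrm ig)e^{\mathrm i\langle\omega,g\rangle}\big]=Q(\omega)e^{-|\omega|^2/2}.$$

*Proof.* The law of $g+\mathrm ig'$ is invariant under multiplication by $e^{\mathrm i\phi}$. Averaging over $\phi$ gives the first claim. The shift $g\mapsto g+\mathrm i\omega$ turns the left side of the second into $e^{-|\omega|^2/2}\,\mathbb EQ(\omega+g'-\mathrm ig)$, to which the first claim applies. ∎

## 3. The detection limit for HAD

We first formulate the model and the main theorem. We then construct the hard backgrounds and prove the lower bound.

### 3.1. Model and main theorem

We observe
$$\mathcal X=\mathcal B+\mathcal S+\sigma\mathcal G\in\mathbb R^{n\times n\times K},$$
where $\mathcal G$ has independent $N(0,1)$ entries and $\sigma$ is known. This is the noisy setting of [24, section 4.1], with $\mathcal B$ the product of the unknown dictionary and its coefficients.

Fix $n\ge3$ and $r,\mu,d\ge1$ with $\nu:=\mu r/n\le1$. The pair $(\mathcal B,\mathcal S)$ is *admissible* if

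- every Fourier slice of $\mathcal B$ has rank at most $r$ and is $\nu$-incoherent, and
- the set of anomalous pixels $\Omega=\{(i,j):\mathcal S(i,j,:)\ne0\}$ is $d$-sparse.

**Definition 3.1.** Let $0<\alpha\le1/n$. The *detection limit* $\rho_\star$ is the infimum of the $\rho$ for which some possibly randomized detector $\hat\Omega$ satisfies $\mathbb P(\hat\Omega=\Omega)\ge1-\alpha$ for every admissible pair with $\|\mathcal S(i,j,:)\|_F\ge\rho$ on $\Omega$.

Throughout, we use the notation
$$p=\log\frac1\alpha,\qquad \ell=\log\frac K\alpha,\qquad t=\sqrt{Kp}+p,$$
$$\theta=\nu\sqrt n,\qquad\Lambda=K\theta^2,\qquad J=\log\Big(e+\frac\Lambda t\Big),\qquad R^2=t+\frac{\Lambda}{J^2}.$$
Since $\Lambda\le Kn\le e^\ell$, we have $1\le J\le2\ell$.

**Theorem 3.2.** *There are absolute constants $c_0,C_0,c,C>0$ with the following properties.*

(a) *Suppose that*
$$dJ\big(\nu+\sqrt{\ell/n}\big)\le c_0.\tag{3.1}$$
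*For every admissible pair, with probability at least $1-\alpha$, the output of Algorithm 4.1 satisfies*
$$\{(i,j):\|\mathcal S(i,j,:)\|_F\ge C\sigma R\}\subseteq\hat\Omega\subseteq\Omega.$$

(b) *Suppose that $r\ge C_0\ell$ and $\ell^2\le n$. Then $\rho_\star\ge c\sigma R$. This holds even if it is known that only the pixel $(1,1)$ can be anomalous.*

*Under both sets of conditions,*
$$\rho_\star^2\asymp\sigma^2\Big(t+\frac{\Lambda}{\log^2(e+\Lambda/t)}\Big).$$

For example, let $\alpha=1/n$, $K\le n^{10}$, and $n$ be large. All conditions then hold when $r\ge C\log n$ and $1\le d\le c\min\{n/(\mu r),\sqrt{n/\log n}\}/\log n$.

*Remark* 3.3. Let $K\ge p$. An unknown background costs only a constant factor over a known one exactly when $\Lambda=O(t)$, that is, when $\mu r=O(\sqrt n\,(p/K)^{1/4})$. In this range, the required energy per band is of order $\sigma^2\sqrt{p/K}$. Beyond it, the required energy per band is of order
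$$\frac{\sigma^2\theta^2}{\log^2\big(e+\theta^2\sqrt{K/p}\big)}.$$

*Remark* 3.4. Consider a detector that subtracts a background estimate and judges each pixel by its residual tube alone. Suppose the estimate vanishes when all Fourier slices have norm at most $6\sigma\sqrt n$, as in singular value thresholding at that level. Take a unit vector $u$ with $\max_iu_i^2=u_1^2=\nu$. Compare the clean scene $\bar B^{(k)}=\sigma\sqrt n\,uu^T$ with the scene $\mathcal B=0$, $\bar S^{(k)}=\sigma\theta e_1e_1^T$. By (2.2), under the same noise their residual tubes at $(1,1)$ coincide except with probability $Ke^{-2n}$. Such a detector therefore fails at energy $\sigma^2\Lambda$, and more bands do not lower its floor of $\sigma^2\theta^2$ per band.

### 3.2. A family of hard backgrounds

In the rest of this section we assume the conditions of Theorem 3.2(b), with $C_0$ large. In particular, $n$ and $p$ are large. Put $N=\lceil J\rceil$.

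**Lemma 3.5.** *There are points $x_1,\dots,x_{N+2}\in[-1,1]$ and probability weights $w_j$ such that*
$$\sum_jw_jx_j=\frac1{2N+1},\qquad\sum_jw_jx_j^{2m+3}=0\quad(0\le m<N).$$

*Proof.* Suppose $(1/(2N+1),0,\dots,0)$ lies outside the convex hull of the curve $(x,x^3,\dots,x^{2N+1})$, $|x|\le1$. Separation gives an odd polynomial $P$ of degree at most $2N+1$ with $P'(0)>(2N+1)\max_{[-1,1]}|P|$. This contradicts Bernstein's inequality $|P'(0)|\le\deg P\cdot\max_{[-1,1]}|P|$. Carathéodory's theorem bounds the number of points. ∎

Let $\gamma\in(0,1)$ be a small absolute constant, and set $z_j=\gamma\sqrt n\,x_j$ and $a_j=\sqrt{\nu w_j}/2$. Let $u_{jb},v_{jb}\sim N(0,I_{n-1}/n)$, $b=1,2,3$, be independent. For $\lambda\in[-1,1]$ define
$$L_\lambda=\sum_jz_j\left[\binom{a_j}{u_{j1}}\binom{\lambda a_j}{v_{j1}}^{T}+\binom{0}{u_{j2}}\binom{\sqrt{1-\lambda^2}\,a_j}{v_{j2}}^{T}+\binom0{u_{j3}}\binom0{v_{j3}}^{T}\right].\tag{3.2}$$
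Its corner entry is deterministic:
$$(L_\lambda)_{11}=\lambda\delta,\qquad\delta=\frac{\gamma\theta}{4(2N+1)}.$$

**Lemma 3.6.** *For each $\lambda$, the matrix $L_\lambda$ has rank at most $r$. It is $\nu$-incoherent with probability at least $1-\alpha/K$.*

*Proof.* Write $L_\lambda=UDV^T$ with $D$ diagonal, where $U$ and $V$ have $3(N+2)\le C\ell\le r$ columns. Their first rows have squared norm $\nu/4$. Recall that $n\ge\nu n\ge C_0\ell$. By the standard bounds on chi-square tails and on the least singular value of a Gaussian matrix [22], the following holds except with probability $Cne^{-c\nu n}\le\alpha/K$: all rows of $U$ and $V$ have squared norm at most $\nu/4$, and both matrices have least singular value at least $1/2$. The projections onto their ranges then have diagonal entries at most $\nu$. These ranges contain the column and row spaces of $L_\lambda$. ∎

Let $M_\lambda$ list the entries of $L_\lambda$ other than the corner. Let $X_\lambda=M_\lambda+g$, where $g$ is an independent real standard Gaussian vector, and let $P_\lambda$ be the law of $X_\lambda$. The next lemma shows that $P_\lambda$ barely depends on $\lambda$.

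**Lemma 3.7.** *If $\gamma$ is small enough, there is a complex random variable $Z$, defined jointly with the $X_\lambda$ and not depending on $\lambda$, with the following property. Take $k$ independent copies $(X_\lambda^a,Z^a)$ and a bounded measurable $f$. Then $\mathbb Ef(X^1_\lambda,\dots,X^k_\lambda)$ is absolutely continuous in $\lambda$, and for almost every $\lambda$,*
$$\frac{d}{d\lambda}\mathbb Ef(X^1_\lambda,\dots,X^k_\lambda)=\mathbb E\Big[f(X^1_\lambda,\dots,X^k_\lambda)\sum_{a\le k}Z^a\Big].\tag{3.3}$$
*Moreover, with $C$ independent of $\gamma$,*
$$\Big\|\sum_{a\le k}Z^a\Big\|_{L_q}\le C\gamma^2\sqrt{qk}\,\theta e^{-J}\qquad(2\le q\le p).\tag{3.4}$$

Appendix A contains the proof.

### 3.3. Lower bound

*Proof of Theorem* 3.2(b). By scaling, take $\sigma=\sqrt2$. We use only tensors $\mathcal B,\mathcal S$ with real Fourier slices. The imaginary parts of the observed slices are then pure noise, and their real parts have noise variance at least $1$. The data can thus be simulated from $K'$ independent real matrices with unit noise variance, and it suffices to treat that experiment.

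We construct a null prior with $\Omega=\emptyset$ and an alternative with $\Omega=\{(1,1)\}$. Each is independent across slices and admissible with probability at least $1-\alpha$. A successful detector would give a test with both error probabilities at most $2\alpha$. We show that no such test exists.

For densities $f_0,f_1$, put
$$\mathrm{Hel}^2=\int(\sqrt{f_0}-\sqrt{f_1})^2,\qquad\Delta=\int\frac{(f_0-f_1)^2}{2(f_0+f_1)}.$$
Then $\Delta\le\mathrm{Hel}^2\le2\Delta$. The two errors of any test sum to at least half the squared affinity $(\int\sqrt{f_0f_1})^2$ [21, Chapter 2]. Since $\sqrt\alpha/2>4\alpha$, an affinity of at least $e^{-p/4}$ excludes the test. When $p<K$, it is therefore enough to show that
$$\mathrm{Hel}^2\le\frac p{4K}\quad\text{in each slice.}\tag{3.5}$$

*The term $t$.* Take $\mathcal B=0$.

If $p\ge K$, give the anomaly the coefficient $\sqrt{p/K}$ in each slice. The affinity is at least $e^{-p/8}$.

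If $p<K$, give it independent symmetric coefficients $\pm\delta_0$, where $\delta_0^4=p/(4K)$. In each slice, $\mathrm{Hel}^2\le\chi^2=\cosh(\delta_0^2)-1\le\delta_0^4$, so (3.5) holds.

In both cases the energy is at least $t/4$ by (2.1).

*The term $\Lambda/J^2$.* Let $\varepsilon_k\in\{\pm1\}$. Under the null, slice $k$ has an independent copy of $L_{\varepsilon_k}$ as its background. Under the alternative, it has background $L_{-\varepsilon_k}$ and anomaly $2\varepsilon_k\delta\,e_1e_1^T$. Lemma 3.6 gives admissibility, and the energy is $4K\delta^2\ge c\gamma^2\Lambda/J^2$. Given the signs, the corner has law $N(\varepsilon_k\delta,1)$ under both hypotheses. The other entries are independent of it, with law $P_{\varepsilon_k}$ or $P_{-\varepsilon_k}$.

*Case 1: $p\ge K$.* Take all $\varepsilon_k=1$. The corners then carry no information. For a test with values in $[0,1]$, let $\pi(\lambda)$ be its mean under $P_\lambda^{\otimes K'}$. By Lemma 3.7 and Hölder's inequality,
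$$|\pi'|\le C\gamma^2\sqrt{p\Lambda}\,e^{-J}\pi^{1-1/p}.$$
Since $t\le2p$, integration gives
$$|\pi(1)^{1/p}-\pi(-1)^{1/p}|\le C\gamma^2\frac{\sqrt{\Lambda/t}}{e+\Lambda/t}\le\frac14$$
for small $\gamma$. But $(2\alpha)^{1/p}<1/2$ and $(1-2\alpha)^{1/p}>3/4$. So the errors cannot both be at most $2\alpha$.

*Case 2: $p<K$.* Take independent uniform signs. Let $\phi_\pm$ and $f_\pm$ be the densities of $N(\pm\delta,1)$ and $P_{\pm1}$. Under the two hypotheses, one slice has density
$$h_0=\tfrac12(\phi_+f_++\phi_-f_-)\qquad\text{or}\qquad h_1=\tfrac12(\phi_+f_-+\phi_-f_+).$$
We have $h_0\pm h_1=\frac12(\phi_+\pm\phi_-)(f_+\pm f_-)$, and hence
$$\Delta(h_0,h_1)=\Delta(\phi_+,\phi_-)\,\Delta(f_+,f_-)\le\delta^2\,\mathrm{Hel}^2(P_1,P_{-1}).$$
For any finite measurable partition $(A_b)$, (3.3) and the Cauchy–Schwarz inequality give
$$\sum_b\Big(\partial_\lambda\sqrt{P_\lambda(A_b)}\Big)^2\le\tfrac14\|Z\|_{L_2}^2.$$
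Integrating in $\lambda$ and taking the supremum over partitions yields $\mathrm{Hel}(P_1,P_{-1})\le\|Z\|_{L_2}$. Now use (3.4), $\theta^2e^{-J}\le t/K$, and $t\le2\sqrt{Kp}$:
$$\mathrm{Hel}^2(h_0,h_1)\le C\gamma^6\theta^4e^{-2J}\le C\gamma^6\frac pK.$$
For small $\gamma$ this is (3.5).

Together these bounds give $\rho_\star^2\ge c\max\{t,\Lambda/J^2\}$. ∎

## 4. Sine filtering algorithm and detection analysis

We now prove Theorem 3.2(a). We rescale so that $\sigma=1$ and work with the slices $k\le K'$.

### 4.1. Sine filtering algorithm

For a matrix $M$, let $M^\sharp=\begin{pmatrix}0&M\\M^H&0\end{pmatrix}$, and let $[\cdot]_{12}$ denote the upper right block. Define
$$\Phi_\tau(M)=\tau\big[\sin(M^\sharp/\tau)\big]_{12}.$$
This replaces each singular value $x$ by $\tau\sin(x/\tau)$. A small sparse matrix passes through almost unchanged. A $\nu$-incoherent matrix of any size is reduced to entries of modulus at most $\nu\tau$.

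We would like to take $\tau$ below the spectral norm of the noise, where applying $\Phi_\tau$ directly to the data is badly biased. Given $Y=M+sG$, we instead draw an independent copy $G'$ of $G$ and compute
$$\hat\Phi_{\tau,s}(Y)=\tau\Big[\sin\frac{Y^\sharp+\mathrm is\,G'^\sharp}{\tau}\Big]_{12}.\tag{4.1}$$
Every evaluation uses a new $G'$.

Like the CF2 scheme of [24], the algorithm has a coarse and a fine stage, although it uses no patches. The coarse stage removes large entries slice by slice. The fine stage pools evidence across slices. With large absolute constants $C_1,C_2$, put
$$\zeta_m=2^mC_1(\theta+\sqrt\ell),\qquad\rho_m=2^mC_2R.$$

**Algorithm 4.1** (coarse to fine sine filtering).

**Input:** the tensor $\mathcal X$ and the parameters $\nu,\alpha$.

***Step 1.*** By Lemma 2.3, split each slice into three independent copies with noise variance $3$, one for each step. Call the first copy $Y_0^{(k)}$. Let $m_1,m_2$ be the least positive integers with
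$$\zeta_{m_1}\ge2\max_k\|Y_0^{(k)}\|+20\sqrt n,\qquad\rho_{m_2}\ge\sqrt K\,\zeta_0.$$

***Step 2 (coarse stage).*** Set $\hat S^{(k)}=0$ and $\hat\Omega=\emptyset$. For $m=m_1,\dots,1$ and each $k$:

- Take a fresh copy $Y^{(k)}$ with noise variance $s^2=3\cdot2^m$.
- Compute $F=\hat\Phi_{\tau,s}(Y^{(k)}-\hat S^{(k)})$ with $\tau=\zeta_m/(200\nu)$.
- Whenever $|F_{ij}|>\zeta_m/4$, add $F_{ij}$ to $\hat S^{(k)}_{ij}$ and add $(i,j)$ to $\hat\Omega$.

***Step 3 (fine stage).*** For $m=m_2,\dots,1$, take two fresh copies of each slice with noise variance $s^2=6\cdot2^m$, and subtract $\hat S^{(k)}$ from both. Then, separately for each row $i$:

- Omit the columns $j$ with $(i,j)\in\hat\Omega$.
- Apply $\hat\Phi_{\tau,s}$ with $\tau=16s\sqrt n/J$ to both copies, obtaining $F^{(k)}$ and $F'^{(k)}$.
- For each remaining $j$, add $(i,j)$ to $\hat\Omega$ if
$$Q_{ij}:=\operatorname{Re}\sum_kF^{(k)}_{ij}\overline{F'^{(k)}_{ij}}>(\rho_m/4)^2.$$

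**Output:** $\hat\Omega$.

In each of Steps 2 and 3, the reciprocal variances sum to at most $1/3$, so Lemma 2.3 supplies the fresh copies. The algorithm evaluates $O(K(m_1+nm_2))$ matrix sines of order at most $2n$. The numbers $m_1,m_2$ are logarithmic in $nK$ and in the magnitude of the data.

### 4.2. Detection analysis

The first two lemmas control the bias and the fluctuation of the filter. The third handles the coarse stage.

**Lemma 4.1.** *Let $L$ be $\nu$-incoherent, let $E$ have $d$-sparse support, and let $\tau\ge2d\|E\|_\infty$. Then*
$$|\Phi_\tau(L+E)_{ij}-E_{ij}|\le10\nu\tau+\frac{\|E(i,:)\|_1}{20d}.$$

*Proof.* Put $A=L^\sharp/\tau$ and $D=E^\sharp/\tau$, and let $P$ be the projection onto the range of $A$. Incoherence gives $|Px|\le\sqrt\nu\,\|x\|_1$ for all $x$. The operator norms of $D$ on $\ell_1$ and on $\ell_2$ are at most $1/2$. Thus $|PD^ae_i|\le\sqrt\nu\,2^{-a}$ for every coordinate vector $e_i$.

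The Dyson expansion reads
$$e^{\mathrm i(A+D)}=\sum_{q\ge0}\mathrm i^q\int e^{\mathrm is_0A}De^{\mathrm is_1A}\cdots De^{\mathrm is_qA}\,ds.$$
Here the integral is over the simplex $s_0+\dots+s_q=1$, of volume $1/q!$. Write $e^{\mathrm isA}=I+T_s$, so that $T_s=PT_sP$ and $\|T_s\|\le2$. Choosing $I$ in every factor gives $e^{\mathrm iD}$.

Group the other choices by the first and last positions $a\le b$ at which $T$ is chosen, leaving the unitary factors between them unexpanded. Each group has the form $D^aPWPD^{q-b}$. Here $\|W\|\le2$ if $a=b$, and $\|W\|\le4\cdot2^{-(b-a)}$ otherwise. Its entries are therefore at most $2\nu2^{-q}$ or $4\nu2^{-q}$, respectively. Summing over $a\le b$ and $q$,
$$\|e^{\mathrm i(A+D)}-e^{\mathrm iD}\|_\infty\le2\nu\sum_q\frac{(q+1)^2}{2^qq!}=\frac{11}2\sqrt e\,\nu<10\nu.$$
The same holds with both signs reversed. Hence $\|\Phi_\tau(L+E)-\Phi_\tau(E)\|_\infty\le10\nu\tau$.

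For $q\ge3$ we have $\|D^{q-1}\|_\infty\le2^{-(q-1)}/d$. So the entries in row $i$ of $\tau D^q$ are at most $2^{-(q-1)}\|E(i,:)\|_1/d$. The Taylor series of the sine now gives
$$|\Phi_\tau(E)_{ij}-E_{ij}|\le\big(2\sinh\tfrac12-1\big)\frac{\|E(i,:)\|_1}d\le\frac{\|E(i,:)\|_1}{20d}.\qquad∎$$

**Lemma 4.2.** *Let $M$ be any fixed complex matrix with at most $n$ rows and columns, and let $G$ be standard. Put $F=\hat\Phi_{\tau,s}(M+sG)$ and $h=s\sqrt n/\tau$. Then $\mathbb EF=\Phi_\tau(M)$ and*
$$\|F_{ij}-\mathbb EF_{ij}\|_{L_q}\le Cs\sqrt q\,e^{4h}\qquad(2\le q\le n/h).$$

*Proof.* Write $G^\sharp=\sum_ag_aH_a$ and $G'^\sharp=\sum_ag'_aH_a$, with fixed Hermitian matrices $H_a$ and real standard Gaussian vectors $g,g'$. Then $F$ is an entire function of $g+\mathrm ig'$ with at most exponential growth. Lemma 2.4 gives its mean.

For Hermitian $A,B$ and $u\ge0$, we have $\|e^{\pm\mathrm iu(A+\mathrm iB)}\|\le e^{u\|B\|}$. By Duhamel's formula, the derivative of the matrix sine at $A+\mathrm iB$ in a direction $W$ therefore has norm at most $e^{\|B\|}\|W\|$, whatever the size of $A$. A unit change in $(g,g')$ changes the argument of the sine in (4.1) by at most $\sqrt2s/\tau$ in norm. So the real and imaginary parts of $F_{ij}$ have gradients of length at most $\sqrt2s\,e^{s\|G'\|/\tau}$. By (2.2),
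$$\big\|e^{s\|G'\|/\tau}\big\|_{L_q}\le e^{3h+qh^2/(2n)}\le e^{4h}.$$
Inequality (2.3) completes the proof. ∎

From now on assume (3.1), with $c_0$ small in terms of $C_1$. Then
$$d\nu\le\frac1{400},\qquad6\ell J\le n,\qquad2d\zeta_0\le\frac{\sqrt n}J.\tag{4.2}$$
Write $E^{(k)}=\bar S^{(k)}-\hat S^{(k)}$.

**Lemma 4.3.** *With probability at least $1-2\alpha/3$, Step 2 ends with $\hat\Omega\subseteq\Omega$ and $\max_k\|E^{(k)}\|_\infty\le\zeta_0$.*

*Proof.* Fix a slice with background $L$ and anomaly $S\ne0$. Lemma 4.1 with $\tau=\|S\|_\infty/(200\nu)$ gives
$$\tfrac9{10}\|S\|_\infty\le\|\Phi_\tau(L+S)\|_\infty\le\|L+S\|.$$
By (2.2), $\|L+S\|\le\|Y_0^{(k)}\|+9\sqrt n$ in all slices, except with probability $Ke^{-2n}\le\alpha/3$. On this event, Step 2 starts with $\|E^{(k)}\|_\infty\le\zeta_{m_1}$.

Suppose level $m$ starts with $\hat\Omega\subseteq\Omega$ and $\|E^{(k)}\|_\infty\le\zeta_m$, and condition on the past. Then $E^{(k)}$ is supported in $\Omega$. Lemmas 4.1 and 4.2 give $\|\mathbb EF-E^{(k)}\|_\infty\le\zeta_m/10$.

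For large $C_1$ we have $h=200s\theta/\zeta_m\le1$. Markov's inequality with $q=6\ell$ then gives
$$\mathbb P\big(|F_{ij}-\mathbb EF_{ij}|>\zeta_m/10\big)\le\big(Cs\sqrt\ell/\zeta_m\big)^q\le2^{-m}e^{-6\ell}.$$
The sum of these probabilities over all $i,j,k,m$ is at most $n^2Ke^{-6\ell}\le\alpha/3$.

Outside these events, $\|F-E^{(k)}\|_\infty\le\zeta_m/5$. A selected entry therefore lies in $\Omega$, and its new residual is at most $\zeta_m/5$. An unselected entry has residual at most $\zeta_m/4+\zeta_m/5<\zeta_{m-1}$. This completes the induction. ∎

*Proof of Theorem* 3.2(a). Condition on an outcome of Steps 1 and 2 that satisfies Lemma 4.3. Put $y_{ij}=(E_{ij}^{(k)})_{k\le K'}$. We claim that level $m$ of Step 3 starts with
$$\hat\Omega\subseteq\Omega\qquad\text{and}\qquad|y_{ij}|\le\rho_m\ \text{ for all }(i,j)\notin\hat\Omega.\tag{4.3}$$
This holds for $m=m_2$, because $|y_{ij}|\le\sqrt K\zeta_0$. Assume it at level $m$, condition on the past, and fix $(i,j)\notin\hat\Omega$.

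*Bias.* At most $d$ columns are omitted for row $i$. Removing these coordinates from an orthonormal basis of the row space leaves a Gram matrix at least $(1-d\nu)I$. Thus the remaining background slices are $2\nu$-incoherent. By (4.2), $\tau\ge2d\zeta_0$, so Lemma 4.1 applies in every slice.

The remaining part of row $i$ has at most $d$ nonzero residual tubes, each of norm at most $\rho_m$. Let $f=(\mathbb EF_{ij}^{(k)})_k$. Lemmas 4.1 and 4.2 and Minkowski's inequality give
$$|f-y_{ij}|\le20\nu\tau\sqrt K+\frac{\rho_m}{20}\le320sR+\frac{\rho_m}{20}.\tag{4.4}$$

*Fluctuation.* Here $h=J/16$. Let $q$ be an even integer in $[6p,8p]$, so that $q\le n/h$ by (4.2). The variables $F_{ij}^{(k)}-f_k$ and $F'^{(k)}_{ij}-f_k$ are independent and centered. By Lemma 4.2, their $L_{q'}$ norms are at most $b\sqrt{q'}$ for $2\le q'\le q$, where $b=Cse^{J/4}$.

Treat real and imaginary parts separately. Then $Q_{ij}-|f|^2$ is a sum of linear forms in these variables, with coefficients from $f$, and of diagonal bilinear forms. Symmetrize each form and expand its $q$th power. Only even moments of order at most $q$ occur, and each is at most the corresponding moment of $Cb$ times a standard Gaussian. For independent standard Gaussians, $\|\sum_{k\le K'}g_kg'_k\|_{L_q}\le C\sqrt{q(K+q)}$. Therefore
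$$\big\|Q_{ij}-|f|^2\big\|_{L_q}\le C\big(b\sqrt t\,|f|+b^2t\big).$$
Apply Markov's inequality, and consider the cases $|f|\ge b\sqrt t$ and $|f|<b\sqrt t$. Except with probability $e^{-q}$, we obtain
$$\Big|\sqrt{\max(Q_{ij},0)}-|f|\Big|\le Cb\sqrt t\le CsR.\tag{4.5}$$
The last step uses $e^{J/2}t\le Ce^Jt/J^2=C(et+\Lambda)/J^2\le CR^2$.

*Induction.* Since $s=\sqrt{6\cdot2^m}$, a large $C_2$ makes (4.4) and (4.5) imply
$$\Big|\sqrt{\max(Q_{ij},0)}-|y_{ij}|\Big|\le\frac{\rho_m}{10}.$$
So no pixel outside $\Omega$ is added, and every pixel with $|y_{ij}|>\rho_m/2$ is added. This is (4.3) for $m-1$.

Since $\zeta_0\le\sqrt n$ and $\rho_0\ge1$, we have $m_2\le2\ell\le n$. The total failure probability in Step 3 is thus at most $n^3e^{-6p}\le\alpha/3$.

At the end, (4.3) holds with $m=0$. A pixel outside $\hat\Omega$ has $\hat S^{(k)}_{ij}=0$ for all $k$. By (2.1), it satisfies $\|\mathcal S(i,j,:)\|_F\le\sqrt2\,C_2R$, which proves the theorem. ∎

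## 5. Conclusions and future work

We have found the minimax energy for locating hyperspectral anomalies over an unknown background of low tubal rank. With at least logarithmically many bands, learning the background costs only a constant factor below an explicit rank threshold. Above the threshold, weak background components set the limit, and extra bands help only logarithmically.

The theorem does not settle ranks below logarithmic order. It also leaves open the sparsity levels between (3.1) and the noiseless identifiability limit $d\asymp n/(\mu r)$. The algorithm relies on Gaussian noise of known variance. Its constants are not optimized, and it has not been tested on real images. Finally, the hard backgrounds are independent across Fourier slices, so it would be useful to know how the limit changes when the background also has low spectral rank.

## Appendix A. Proof of Lemma 3.7

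Write the Fourier variable as $\omega=(\xi,\eta,W)$. Its parts pair with the first row, the first column, and the lower right block, with the corner excluded. A term $z\binom au\binom bv^T$ contributes
$$za\,\xi^Tv+zb\,\eta^Tu+z\,u^TWv$$
to $\langle M_\lambda,\omega\rangle$.

Put $T=-W^TW/n^2$ and $A_z=I-z^2T$. Integrating over $u$ and then over $v$ shows that the characteristic function of this term is
$$(\det A_z)^{-1/2}\exp\Big(-a^2\kappa_1-b^2\kappa_2-\mathrm i\,ab\,\frac{z^3}{n^2}\,\eta^TWA_z^{-1}\xi\Big),\tag{A.1}$$
where
$$\kappa_1=\frac{z^2}{2n}\xi^TA_z^{-1}\xi,\qquad\kappa_2=\frac{z^2}{2n}\eta^T\Big(I+\frac{z^2}{n^2}WW^T\Big)^{-1}\eta.$$
For each $j$ in (3.2), the sums of $a^2$ and of $b^2$ over the three terms do not depend on $\lambda$. Hence the characteristic function $\varphi_\lambda$ of $M_\lambda$ satisfies
$$\partial_\lambda\varphi_\lambda=-\mathrm i\,\varphi_\lambda\sum_j\frac{a_j^2z_j^3}{n^2}\,\eta^TWA_{z_j}^{-1}\xi.\tag{A.2}$$
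Differentiating (A.1) in $W$ at $a=b=0$ and using independence also gives
$$\mathbb E\big[u_{j3}v_{j3}^T\,e^{\mathrm i\langle M_\lambda,\omega\rangle}\big]=\frac{\mathrm iz_j}{n^2}\,WA_{z_j}^{-1}\,\varphi_\lambda.\tag{A.3}$$
If $z_j=0$, both sides vanish.

Let $N'=N+\lceil\log_2n\rceil$. Insert into (A.2) the exact identity
$$A_z^{-1}=\sum_{m<N'}(z^2T)^m+A_z^{-1}(z^2T)^{N'}.$$
The terms with $m<N$ vanish by Lemma 3.5, and (A.3) represents the remainder. We obtain
$$\partial_\lambda\varphi_\lambda(\omega)=\mathbb E\big[\eta^T\Gamma(W)\xi\;e^{\mathrm i\langle M_\lambda,\omega\rangle}\big],$$
where $\Gamma$ is the random matrix polynomial
$$\Gamma(W)=-\frac{\mathrm i}{n^2}\sum_{m=N}^{N'-1}\Big(\sum_ja_j^2z_j^{2m+3}\Big)WT^m-\sum_ja_j^2z_j^{2N'+2}\,u_{j3}v_{j3}^T\,T^{N'}.$$

Let $g'$ be an independent copy of the noise $g$. Write $g'-\mathrm ig=(\tilde\xi,\tilde\eta,\tilde W)$ and define
$$Z=\tilde\eta^T\,\Gamma(\tilde W)\,\tilde\xi,$$
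where transposes involve no conjugation. Lemma 2.4, applied conditionally on the vectors $u_{jb},v_{jb}$, gives
$$\partial_\lambda\mathbb Ee^{\mathrm i\langle X_\lambda,\omega\rangle}=\mathbb E\big[Ze^{\mathrm i\langle X_\lambda,\omega\rangle}\big].$$
For $k$ independent copies, the product rule gives the same identity with $\sum_aZ^a$. After integration in $\lambda$, both sides are Fourier transforms of finite complex measures. These measures must coincide, which proves (3.3).

It remains to prove (3.4). Put $y=\gamma\|\tilde W\|/\sqrt n$. Since $|z_j|\le\gamma\sqrt n$ and $a_j^2=\nu w_j/4$,
$$\|\Gamma(\tilde W)\|\le\frac{\gamma^2\nu}4\Big(\sum_{m=N}^{N'-1}y^{2m+1}+ny^{2N'}\sum_jw_j|u_{j3}||v_{j3}|\Big).$$
We have $2N'p\le C\ell^2\le Cn$. By (2.2), a small enough $\gamma$ ensures $\|y\|_{L_{2N'p}}\le1/2$. The lengths $|u_{j3}|$ and $|v_{j3}|$ are independent of each other and of $y$, and their $L_p$ norms are at most $C$. Therefore
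$$\big\|\|\Gamma(\tilde W)\|\big\|_{L_p}\le C\gamma^2\nu\big(4^{-N}+n4^{-N'}\big)\le C\gamma^2\nu e^{-J}.$$

Conditionally on everything except the vectors $\tilde\eta^a$, the sum $\sum_aZ^a$ is a centered Gaussian linear form. Also, $\tilde\xi$ is independent of $\Gamma(\tilde W)$, and $\||\tilde\xi|\|_{L_p}\le C\sqrt n$. For $2\le q\le p$, Minkowski's inequality in $L_{q/2}$ now yields
$$\Big\|\sum_{a\le k}Z^a\Big\|_{L_q}\le C\sqrt{qk}\,\big\||\Gamma(\tilde W)\tilde\xi|\big\|_{L_q}\le C\gamma^2\sqrt{qk}\,\nu\sqrt n\,e^{-J}.$$
This is (3.4). ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright, *Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions*, Ann. Statist., 40 (2012), pp. 1171–1197.

[2] A. Bakshi, A. V. Singh, and X. Tan, *Optimal spectrum estimation*, arXiv:2609.30171, 2026.

[3] Y. Baraud, *Non-asymptotic minimax rates of testing in signal detection*, Bernoulli, 8 (2002), pp. 577–606.

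[4] H. Cai, L. Huang, J. Qin, and C. Wu, *Robust low-tubal-rank tensor completion under cross-concentrated sampling*, arXiv:2608.03928, 2026.

[5] T. T. Cai and M. G. Low, *Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional*, Ann. Statist., 39 (2011), pp. 1012–1041.

[6] E. J. Candès, X. Li, Y. Ma, and J. Wright, *Robust principal component analysis?*, J. ACM, 58 (2011), article 11.

[7] Y. Chen, *Incoherence-optimal matrix completion*, IEEE Trans. Inform. Theory, 61 (2015), pp. 2909–2923.

[8] Y. Chen, J. Fan, C. Ma, and Y. Yan, *Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data*, Ann. Statist., 49 (2021), pp. 2948–2971.

[9] V. F. Farias, A. A. Li, and T. Peng, *Fixing inventory inaccuracies at scale*, arXiv:2006.13126.

[10] D. Hsu, S. M. Kakade, and T. Zhang, *Robust matrix decomposition with sparse corruptions*, IEEE Trans. Inform. Theory, 57 (2011), pp. 7221–7234.

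[11] M. E. Kilmer and C. D. Martin, *Factorization strategies for third-order tensors*, Linear Algebra Appl., 435 (2011), pp. 641–658.

[12] P. Knight and J. Chhor, *Minimax optimal submatrix detection: Sharp non-asymptotic rates*, arXiv:2605.09569, 2026.

[13] W. Kong and G. Valiant, *Estimating learnability in the sublinear data regime*, in Advances in Neural Information Processing Systems 31, 2018.

[14] O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields, 113 (1999), pp. 221–253.

[15] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, *Tensor robust principal component analysis with a new tensor nuclear norm*, IEEE Trans. Pattern Anal. Mach. Intell., 42 (2020), pp. 925–938.

[16] A. Nemirovski, *Topics in non-parametric statistics*, in Lectures on Probability Theory and Statistics, Lecture Notes in Math. 1738, Springer, 2000.

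[17] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, *Non-convex robust PCA*, arXiv:1410.7660, 2014.

[18] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp. 167–241.

[19] I. Reed and X. Yu, *Adaptive multiple-band CFAR detection of an optical pattern with unknown spectral distribution*, IEEE Trans. Acoust. Speech Signal Process., 38 (1990), pp. 1760–1770.

[20] L. A. Stefanski, *Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models*, Comm. Statist. Theory Methods, 18 (1989), pp. 4335–4358.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] M. Wang, Q. Wang, D. Hong, S. K. Roy, and J. Chanussot, *Learning tensor low-rank representation for hyperspectral anomaly detection*, IEEE Trans. Cybernet., 53 (2023), pp. 679–691.

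[24] Q. Yu and M. Bai, *Generalized nonconvex hyperspectral anomaly detection via background representation learning with dictionary constraint*, SIAM J. Imaging Sci., 17 (2024), pp. 917–950.

[25] Q. Yu, Y.-H. Dai, and X. Zhang, *Hyperspectral anomaly detection via group sparse low-rank tensor factorization with automatic anomaly grouping*, arXiv:2609.08121, 2026.
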